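# On the Stability of Classifiers as Machine Precision Grows: a Classification of the Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier run in floating-point arithmetic is stable at almost every point, because its input is rounded. This work asks whether stability survives when the network is kept fixed and the precision tends to infinity. The answer is determined for every way of extending $+,-,\times,\max$ by the other arithmetic operations of IEEE 754. With the square root, or with both division and fused multiply-add, one fixed network with one free real weight has any prescribed disjoint $F_\sigma$ sets as its limit classes. In particular, it reproduces any measurable classifier almost everywhere. With division alone, or fused multiply-add alone, the limit of every network is stable up to null sets.

## 1 Introduction

Guarantees on Machine Learning models are usually stated over the real numbers, whereas the models run with finite precision. Pedroza [11] calls a point *stable* when a classifier is constant around it. He shows that a dense class leaves no stable point in the other classes, with the rationals and the irrationals as the basic example. He also observes that an implemented classifier owes its stable points to finite precision, at a radius comparable to the machine epsilon. That radius vanishes as the precision grows. It is therefore natural to ask which classifiers a fixed network can converge to, and whether the example of the rationals can actually occur.

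Earlier work treats related questions. Rump [12] showed that a floating-point formula can give the same wrong answer at several precisions. Floating-point networks can represent essentially any function on a given format [8, 10], even with additions and multiplications only, but the network and its size depend on the format. Universal approximators of fixed size exist in exact arithmetic [14], using functions such as the sine and weights that change with the accuracy. Limit distributions of rounding errors have been obtained for single roundings [2] and for generic linear maps [7]. Cover [3] separated the rationals from almost all irrationals by a sequence of statistical tests of growing complexity. To our knowledge, the limits of a single network across all precisions have not been characterized.

This work characterizes them and determines which operations can destroy stability (Theorem 1). At a fixed format, addition and multiplication are already universal. Across precisions, the choice of operations matters: division and fused multiply-add each preserve stability up to null sets, but together they are universal, and so is the square root. The proofs rely on elementary topology and on equidistribution in tori and nilmanifolds [1, 6].

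## 2 Defining Stability in the Limit

**Note 1.** Fix $d\ge1$ and $m\ge2$. Let $S=[1,2]^d$, with the sup metric and Lebesgue measure. For a precision $p$, put $N=2^{p-1}$ and $\varepsilon=1/N$. The *floats* are $0$ and the numbers $\kappa2^e$ with $\kappa,e\in\mathbb Z$ and $N\le|\kappa|<2N$. The map $\mathrm{fl}$ rounds to the nearest float, with ties going to even $\kappa$. Statements about computed values are meant for all large $p$. The fractional part of a number $y$ is written $\{y\}$.

**Definition 1.** Let $\mathcal O\subseteq\{\div,\sqrt{\ },\mathrm{fma}\}$, where $\mathrm{fma}(a,b,c)=ab+c$. An *$\mathcal O$-network* is a finite list of nodes, each of which is one of the following:

- i) a coordinate of the input $x\in S$;
- ii) a real constant, called a weight;
- iii) an operation from $\{+,-,\times,\max\}\cup\mathcal O$ applied to earlier nodes.

By convention, $y/0=0$, and $\sqrt y=0$ for $y<0$. At precision $p$, each node is evaluated exactly from the values of its operands and then rounded once. Inputs and weights are rounded too. There are $m$ designated nodes, the *scores*, and $M_p(x)$ is the least index of a largest score.

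ReLU networks, with or without max-pooling and multiplicative gates, are $\emptyset$-networks.

**Definition 2.** The *limit classes* of a network are
$$D_i=\{x\in S: M_p(x)=i\text{ for all large }p\},\qquad i=1,\dots,m.$$
The *limit classifier* is defined on $\bigcup_iD_i$ and equals $i$ on $D_i$.

This is a classifier in the sense of [11]. Since $S$ has no isolated points, a point is stable in the sense of [11] exactly when it is interior to its class.

**Example 1.** Take $d=1$ and the scores $0$ and $|((x+2)-2)-x|$. Then $M_p(x)=1$ exactly when the integer $N\,\mathrm{fl}(x)$ is even, so $D_1$ contains the dyadic rationals of $S$. If $3\nmid a$ and $r\ge1$, the integer nearest to $2^ra/3$ is $(2^ra\pm1)/3$, which is odd. So $D_2$ contains the points $a/(3\cdot2^k)$ of $S$. Both classes are dense, and no point is stable.

This example uses only countably many points, which suggests disregarding null sets.

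**Definition 3.** A classifier for $D_1,\dots,D_m$ is *essentially stable* if there are pairwise disjoint open sets $U_1,\dots,U_m\subset S$ that cover almost all of $S$ and for which every $D_i\setminus U_i$ is null.

Equivalently, it agrees almost everywhere on its domain with a classifier for which almost every point of $S$ is stable. Recall that an $F_\sigma$ set is a countable union of closed sets.

**Theorem 1.** *The limit classes of every network are pairwise disjoint $F_\sigma$ sets. Moreover:*

- *i) Suppose $\mathcal O$ contains $\sqrt{\ }$, or contains both $\div$ and $\mathrm{fma}$. There is an $\mathcal O$-network, with all weights fixed except one, whose limit classes run through all $m$-tuples of pairwise disjoint $F_\sigma$ subsets of $S$ as that weight varies.*
- *ii) In the remaining cases, $\mathcal O=\emptyset$, $\{\div\}$ or $\{\mathrm{fma}\}$, the limit classifier of every $\mathcal O$-network is essentially stable.*

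Section 3 proves the first sentence and part i). Section 4 proves part ii).

## 3 Operations that Produce Arbitrary Dense Sets

### 3.1 Limit Classes and Tables

**Lemma 1.** *Limit classes are $F_\sigma$ sets.*

The map $M_p$ is constant near $x$ unless some coordinate of $x$ is an odd multiple of $2^{-p}$. For a given $x$, this happens for at most $d$ values of $p$. Hence $D_i=\bigcup_P\bigcap_{p\ge P}\overline{M_p^{-1}(i)}$. QED.

The next lemma is in the spirit of the classical constructions of Hahn and Sierpiński for sets of convergence.

**Lemma 2.** *Let $D_1,\dots,D_m\subset S$ be disjoint $F_\sigma$ sets. There are positive integers $Q_k$ and maps $\ell_k:S\to\{1,\dots,m\}$, $k\ge1$, such that, with $V_k(x)=\{y\in S:|y-x|\le1/Q_k\}$:*

- *i) if $x\in D_i$, then $\ell_k=i$ on $V_k(x)$ for all large $k$;*
- *ii) if $x\notin\bigcup_iD_i$ and $\lambda\in\{1,2\}$, then $\ell_k=\lambda$ on $V_k(x)$ for infinitely many $k$.*

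Write $D_i$ as an increasing union of compact sets $C_{i,j}$. Let $\delta_j$ be the distance to $\bigcup_iC_{i,j}$, with $\delta_j=1$ if this union is empty. Enumerate the triples $(j,r,\lambda)$ with $j\ge1$, $r\ge0$, $\lambda\in\{1,2\}$ as $(j_k,r_k,\lambda_k)$.

Put $\ell_k(y)=\lambda_k$ if $2^{r_k}\delta_{j_k}(y)\in[1/4,2]$. Otherwise let $\ell_k(y)$ be the index $i$ of a nearest nonempty $C_{i,k}$, or $1$ if there is none. Choose $Q_k\ge2^{r_k+3}$ so large that distinct sets $C_{i,k}$ are more than $2/Q_k$ apart. On $V_k(x)$, the function $2^{r_k}\delta_{j_k}$ stays within $1/8$ of its value at $x$.

If $x\in D_i$, the first rule can apply in $V_k(x)$ only when $2^{r_k}\delta_{j_k}(x)\in[1/8,3]$. Since $\delta_j(x)=0$ for large $j$, this holds for finitely many $k$. For the other large $k$ we have $x\in C_{i,k}$, and the second rule gives $i$.

If $x\notin\bigcup_iD_i$, then for every $j$ there is $r\ge0$ with $2^r\delta_j(x)\in(1/2,1]$. For the triple $(j,r,\lambda)$, the first rule applies on all of $V_k(x)$. QED.

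### 3.2 An Intermediate Scale

The formulas in the next lemma are standard floating-point devices; see [9]. The one for $\varepsilon$ is due to Kahan.

**Lemma 3.** *In proving Theorem 1 i), the following may be used:*

- *i) absolute values, minima and the number $\varepsilon$;*
- *ii) division by a node whose value is a power of two;*
- *iii) a nearest integer $[y]$ to a float $y$ with $|y|\le N/2$;*
- *iv) for a float $t\in[2^e,2^{e+1})$, a value $\pi(t)\in\{2^e,2^{e+1}\}$, equal to $2^e$ if $t<\frac32 2^e$.*

For i), absolute values and minima come from $\max$ and subtraction. Since $\mathrm{fl}(4/3)=4/3\pm\varepsilon/3$, the expression $|3(4/3-1)-1|$ evaluates to $\varepsilon$.

For ii), only the construction without $\div$ needs attention, and it will not use fma. Represent each value as $y/s$, where $y,s$ are nodes of a new network and $s$ is a power of two. Rounding commutes with scaling by powers of two. Sums, differences and maxima are therefore simulated exactly over the common denominator $s_1s_2$. Products, square roots and the permitted quotients are represented by
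$$(y_1y_2,\ s_1s_2),\qquad(\sqrt{ys},\ s),\qquad(y_1s_2,\ s_1y_2).$$
At the end, bring the scores to a common denominator and output the numerators.

For iii), the floats in $[N,2N]$ are the integers, so $[y]=(y+3N/2)-3N/2$ works.

For iv), write $t=\kappa\varepsilon2^e$. In units of $\varepsilon2^e$, the number $t+\varepsilon t$ is $\kappa+\kappa/N$. It rounds to $\kappa+1$ or $\kappa+2$, and to the former if $\kappa<3N/2$. Take $\pi(t)=((t+\varepsilon t)-t)/\varepsilon$. QED.

**Lemma 4.** *Under the hypothesis of Theorem 1 i), a fixed network without inputs computes $u=2^{-n}$, where $n=n(p)$ is a power of $4$, $n\to\infty$ and $n\le p/10$.*

We first compute $\eta=2^{-h}$ with $h\in\mathbb Z$, $h\to\infty$ and $h\le p/64+O(1)$. There are two cases.

*The square root is available.* Take six successive square roots of $\varepsilon$ and apply $\pi$.

*Division and fma are available.* For each integer $250\le L\le999$, use the weight $v_L=1+\sum_{j\ge0}2^{-L4^j}$ and compute
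$$t_L=\max\Big(\frac{|\mathrm{fma}(v_L,v_L,-v_L\times v_L)|}{\varepsilon},\ \varepsilon\Big),\qquad t'_L=\max\Big(t_L,\ \frac{\varepsilon}{t_L^{63}}\Big).$$
Every $t'_L$ is at least $(1-o(1))\varepsilon^{1/64}$.

In increasing order, the numbers $L4^j$ have consecutive ratios at most $1.004$. So one of them, $a=L4^j$, satisfies $1.005p\le2a\le1.01p$. For this $L$ we have $\mathrm{fl}(v_L)=b+2^{-a}$, where $b\in[1,1.1]$ is a multiple of $2^{-a/4}$. The square of this number is
$$(b^2+2^{1-a}b)+2^{-2a}.$$
The bracket is a multiple of $2^{-5a/4}$ in $[1,2)$, hence a float, and $2^{-2a}<\varepsilon/2$. Thus the fma returns $2^{-2a}$, and $2^{-0.01p-1}\le t_L\le2^{-0.005p}$. It follows that $\min_Lt'_L\to0$. Take $\eta=\pi(\min_Lt'_L)$.

In both cases, let $n$ be the least power of $4$ greater than $h$, so that $n\le4h\le p/10$. Use the weight $v=1+\sum_{j\ge1}2^{-4^j}$. The value $y=\mathrm{fl}(v)/\eta$ is an integer plus $2^{h-n}(1+o(1))$, and $2^{h-n}\le1/2$. Hence $t=\eta\,|y-[y]|$ equals $2^{-n}(1+o(1))$, and $\pi(5t/4)=2^{-n}$. QED.

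### 3.3 A Universal Network

The construction stores tables in the digits of a real weight, as in [13], and reads them with Gödel's $\beta$-function [5].

**Lemma 5.** *Part i) of Theorem 1 holds.*

Let $D_1,\dots,D_m$ be given, and take $Q_k,\ell_k$ from Lemma 2. Only the weight $w$ below will depend on these data.

*Encoding a table.* Fix $k$. Put $Q=Q_k$ and $H=100m\cdot((4Q)^d)!$. For $z\in\{Q,\dots,2Q\}^d$, let
$$\mu(z)=1+H\sum_{r=1}^dz_r(4Q)^{r-1}.$$
The sums are distinct integers in $[1,(4Q)^d]$. A prime dividing two of the $\mu(z)$ would therefore divide $H$, which is impossible. By the Chinese remainder theorem, there is an integer $A\ge0$ with
$$A\equiv\Big\lfloor\mu(z)\,\frac{\ell_k(z/Q)}{4m}\Big\rfloor\pmod{\mu(z)}\qquad\text{for all }z.$$
Thus $\{A/\mu(z)\}$ is within $1/(100m)$ of $\ell_k(z/Q)/(4m)$. Denote these $H,A$ by $H_k,A_k$.

*The weight.* Choose values $n_1<n_2<\cdots$ of $n(p)$ such that $Q_k$, $H_k$, $A_k$ and the moduli of table $k$ are less than $2^{n_k-2}$. For a power of four $n\in[n_k,n_{k+1})$, put $k(n)=k$. Define
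$$w=1+\sum_{n=4^j\ge n_1}\big(Q_{k(n)}2^{-2n}+H_{k(n)}2^{-3n}+A_{k(n)}2^{-4n}\big).$$
The terms occupy the disjoint blocks $(n,2n]$, $(2n,3n]$, $(3n,4n]$ of binary positions, and each block starts with two zeros.

*Reading the weight.* Let $n=n(p)$, $k=k(n)$ and $u=2^{-n}$. For $r=1,\dots,4$ we have $\{2^{rn}w\}\le1/4$ and $2^{rn}|\mathrm{fl}(w)-w|=o(1)$. So the network can compute
$$W_r=[\mathrm{fl}(w)/u^r]=\lfloor2^{rn}w\rfloor .$$
The differences $W_r-W_{r-1}/u$ for $r=2,3,4$ are $Q=Q_k$, $H=H_k$ and $A=A_k$. Next it computes $z_r=[Qx_r]$ and $\mu=\mu(z)$. Then $z/Q\in V_k(x)$. All the integer operations are exact, since they involve at most $4n+1$ bits.

*Reading the table.* With division, the network computes $y=A/\mu+o(1)$ directly. With the square root, it computes
$$y=\big(\sqrt{\mu^2+2u^3A}-\mu\big)/u^3 .$$
The radicand has at most $5n$ bits and is exact. By Taylor's formula, the exact expression differs from $A/\mu$ by at most $u^3A^2/(2\mu^3)\le2^{-n}$. Rounding adds $O(2^{4n-p})$. So again $y=A/\mu+o(1)$.

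Finally, take the scores $-|4m(y-[y])-i|$ for $i=1,\dots,m$. They give $M_p(x)=\ell_k(z/Q)$. As $p\to\infty$, the index $k$ tends to infinity and takes every large value. By Lemma 2, the limit classes are exactly $D_1,\dots,D_m$. QED.

**Corollary 1.** *For suitable values of its free weight, the network of Lemma 5 does each of the following.*

- *i) For $d=1$, its first limit class is $S\cap\mathbb Q$ and its second consists of all irrationals of $S$ that are not Liouville numbers. No network has all the irrationals of $S$ as a limit class.*
- *ii) It converges almost everywhere to any prescribed measurable classifier on $S$.*
- *iii) It converges at every point of $S$, while the stable points of its limit have arbitrarily small measure.*

The irrationals that are not Liouville form the $F_\sigma$ set
$$\bigcup_{c\in\mathbb N}\{x:|x-a/b|\ge1/(cb^c)\text{ for all integers }a\text{ and }b\ge1\}.$$
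The set of all irrationals is not $F_\sigma$, by Baire's theorem. This gives i). Every measurable set contains an $F_\sigma$ set of the same measure, which gives ii). For iii), take a dense open set of small measure and its complement. QED.

In ii), each class can have positive measure in every ball. No change on a null set then creates a single stable point, so the two alternatives of Theorem 1 exclude each other.

## 4 Operations that Preserve Stability

### 4.1 Weak Limits

Fix a network. Choose a subsequence of precisions along which the indicator of each set $M_p^{-1}(i)$ converges weak-* in $L^\infty(S)$ to a function $\rho_i$. Call a function *lower regular* if it equals a nonnegative lower semicontinuous function almost everywhere. Finite sums and countable suprema of lower regular functions are lower regular.

**Lemma 6.** *If all the $\rho_i$ are lower regular, the limit classifier is essentially stable.*

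Use the lower semicontinuous versions. We have $\sum_i\rho_i=1$ almost everywhere and, by dominated convergence, $\rho_i=1$ almost everywhere on $D_i$. Choose $\tau\in(1/2,1)$ such that every level set $\rho_i^{-1}(\tau)$ is null. Put
$$U_i=\{x:\rho_i(x)>\tau\}\quad(i\ge2),\qquad U_1=\bigcap_{i\ge2}\Big\{x:\sum_{j\ne i}\rho_j(x)>1-\tau\Big\}.$$
These sets are open. Up to a null set, $U_1$ is the complement of $\bigcup_{i\ge2}U_i$. The pairwise intersections are open and null, hence empty. Each $D_i\setminus U_i$ is null. QED.

**Note 2.** For a closed cube $B\subset S$, let $X_p=B\cap\varepsilon\mathbb Z^d$. In weak limits, a subset of $X_p$ is identified with the set of inputs that round into it. A *coset* means a set $\Lambda=a+q\mathbb Z^d\subset\mathbb Z^d$, and $X_p^\Lambda=\{x\in X_p:Nx\in\Lambda\}$. Finite families of points *equidistribute* if their empirical measures converge weakly to normalized Lebesgue or Haar measure.

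**Definition 4.** A sequence of maps $f_p$ is *simple* if there is $C$ with the following property. For each $p$, there are at most $C$ polynomials of degree at most $C$ such that, on each set where they have prescribed signs, $f_p$ is a polynomial map of degree at most $C$. The coefficients are unrestricted.

Compositions of simple sequences are simple.

**Definition 5.** A sequence $\theta_p:X_p\to\mathbb R^k$ is *tame on* a coset $\Lambda$ if every subsequence has a further subsequence with the following property. There is a partition of $\Lambda$ into finitely many cosets $\Lambda'$, on each of which
$$\theta_p(x)=\Psi_p(x,\xi_p(x)),\qquad x\in X_p^{\Lambda'}.$$
Here $\Psi_p$ is simple on $B\times[0,1]^s$ for some $s\ge0$, and the points $(x,\xi_p(x))$ equidistribute in $B\times[0,1]^s$. The sequence is *tame* if it is tame on $\mathbb Z^d$.

The representation is required to be exact, because labels depend on signs of quantities that may tend to zero.

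**Lemma 7.** *Let $\theta_p$ be tame, let $f_p$ be simple and real-valued, and put $F_p(x)=f_p(x,\theta_p(x))$. Every subsequence has a further subsequence along which:*

- *i) the indicator of $\{x:F_p(x)>0\}$ converges weak-\* on $B$ to a lower regular function;*
- *ii) for each $\delta>0$, the quantity $\lfloor\log_2|F_p|\rfloor$, with $-\infty$ allowed, takes boundedly many values outside a proportion $\delta$ of $X_p$.*

It suffices to treat one coset $\Lambda'$, of modulus $q$. List the polynomials $P_{p,l}$ that describe the pieces and the values of $f_p(x,\Psi_p(x,\xi))$. Pass to a subsequence on which their number is constant, and so is the rule assigning the index of a value polynomial to each sign vector. Discard the zero polynomials. For a fixed norm on coefficients, we may also assume that $P_{p,l}/\|P_{p,l}\|\to P_l\ne0$.

For $c>0$, let $K_c$ be the subset of $B\times[0,1]^s$ where all $|P_l|\ge c$. On $K_c$ and for large $p$, the polynomial $P_{p,l}$ has the sign of $P_l$, and $|P_{p,l}|/\|P_{p,l}\|$ lies between two positive constants. The zero sets of the $P_l$ are null. So by equidistribution, the upper limit of the proportion of $x$ with $(x,\xi_p(x))\notin K_c$ tends to $0$ with $c$. This proves ii).

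There is a fixed union $O$ of strict sign sets of the $P_l$ such that, for large $p$ and $(x,\xi_p(x))\in K_c$, we have $F_p(x)>0$ exactly when $(x,\xi_p(x))\in O$. The set $O$ is open and has null boundary. The coset therefore contributes
$$q^{-d}\int_{[0,1]^s}1_O(x,\xi)\,d\xi$$
to the weak limit. This function is lower semicontinuous by Fatou's lemma. QED.

### 4.2 Division

**Lemma 8.** *If $R_1,\dots,R_k$ are real rational functions without poles on $B$, then $\theta_p(x)=(\{NR_l(x)\})_{l\le k}$ is tame.*

Let $T$ be the $\mathbb Q$-vector space of functions $\langle r,x\rangle+c$ with $r\in\mathbb Q^d$ and $c\in\mathbb R$. Modulo $T$, the $R_l$ generate a free abelian group. Let $F_1,\dots,F_s$ be integer combinations of the $R_l$ that represent a basis, and write
$$R_l=\sum_ja_{lj}F_j+\langle r_l,x\rangle+c_l,\qquad a_{lj}\in\mathbb Z.$$
Let $q$ be a common denominator of the $r_l$, and put $\xi_p(x)=(\{NF_j(x)\})_j$. On a coset $\Lambda$ of modulus $q$, the $l$-th coordinate of $\theta_p$ is $\{\sum_ja_{lj}\xi_j+c\}$ for a constant $c$ depending on $p,l,\Lambda$. This is a simple function of $\xi$.

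It remains to prove equidistribution. Let $F$ be a nontrivial integer combination of the $F_j$, and let $B'\subset B$ be a cube. By Weyl's criterion, it suffices to show that the average of $e^{2\pi iNF(x)}$ over $X_p^\Lambda\cap B'$ tends to zero.

Fix $L$. Up to a negligible part, cut this set into blocks $x+q\varepsilon h$, $h\in\{1,\dots,L\}^d$. On a block,
$$NF(x+q\varepsilon h)=NF(x)+q\langle\nabla F(x),h\rangle+O_L(\varepsilon).$$
So the upper limit of the modulus of the average is at most the mean over $B'$ of
$$\Big|L^{-d}\sum_he^{2\pi iq\langle\nabla F(x),h\rangle}\Big|.$$
As $L\to\infty$, this function tends to zero unless $q\nabla F(x)\in\mathbb Z^d$. Since $F$ is rational and $F\notin T$, these exceptional points form a null set. Dominated convergence concludes. QED.

**Lemma 9.** *For a $\{\div\}$-network, every $\rho_i$ is lower regular.*

Let $\mathbb K$ be the countable field generated by the weights. Almost every interior point $x_0$ of $S$ has coordinates that are algebraically independent over $\mathbb K$. Fix such a point.

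We claim that there are a cube $B$ centred at $x_0$, a constant $C$, and a finite set $\mathcal R\subset\mathbb K(x)$ of functions with no zero or pole on $B$, such that for large $p$ and all $x\in X_p$ every nonzero node value has the form
$$\varepsilon^j(R(x)+r),\qquad j\in\mathbb Z,\quad|j|\le C,\quad R\in\mathcal R,\quad|r|\le C\varepsilon. \tag{4.1}$$
Here $j$ and $R$ may depend on $p$ and $x$.

The claim is proved by induction on the nodes. A nonzero element of $\mathbb K(x)$ is finite and nonzero at $x_0$, so finitely many can be added to $\mathcal R$ at each step by shrinking $B$. Rounding multiplies a value by $1+O(\varepsilon)$. This settles inputs, weights, maxima, products, quotients and operations with a zero operand. It also settles a sum, unless the operands have the same $j$ and $R_1+R_2\equiv0$.

In that case the sum is $O(\varepsilon^{j+1})$. Both operands are floats of order $\varepsilon^j$, so they are multiples of $2^{-a}\varepsilon^{j+1}$ for a fixed $a$. The sum is therefore $\varepsilon^{j+1}$ times one of finitely many rationals, and we add the nonzero ones to $\mathcal R$. Differences are treated in the same way. The claim follows.

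Write a value (4.1) as $\kappa2^e\varepsilon^{j+1}$ with $N\le|\kappa|<2N$. Then $e$ is bounded and $\kappa=2^{-e}NR(x)+O(1)$. List the finitely many functions $2^{-e-1}R$ as $R_1,\dots,R_k$, and let $\theta=\theta_p(x)$ be as in Lemma 8. Then
$$\kappa=2(NR_l(x)-\theta_l)+b$$
for some $l$ and some bounded integer $b$. Note that $\kappa$ and $b$ have the same parity.

A *guess* assigns to each node either $0$ or a quadruple $(j,e,l,b)$ within these bounds. There are boundedly many guesses, and each proposes node values that are rational functions of $(x,\theta)$ of bounded degree. A guess is correct when every proposed $\kappa$ satisfies $N\le|\kappa|<2N$ and every proposed value is the rounding of the exact result on the proposed operands. For a nonzero value, this means that the exact result lies between the two adjacent midpoints, with the endpoints included exactly when $b$ is even.

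After clearing denominators, correctness and the resulting label are decided by the signs of boundedly many polynomials of bounded degree in $(x,\theta)$. So the indicator of $M_p^{-1}(i)$ on $X_p$ is $f_p(x,\theta_p(x))$ with $f_p$ simple. By Lemmas 7 and 8, $\rho_i$ is lower regular on $B$.

The interiors of countably many such cubes cover almost all of $S$. Extend the lower semicontinuous versions by zero outside these interiors and take their supremum. QED.

### 4.3 Fused Multiply-Add

With fma, the form (4.1) fails, because a rounding error can be extracted in full and multiplied by other values. This produces nested integer parts of polynomials, and the torus has to be replaced by a nilmanifold.

Let $G$ be a connected, simply connected nilpotent Lie group with a discrete cocompact subgroup $\Gamma$. Polynomial maps are understood in exponential coordinates. A *horizontal character* is a continuous homomorphism $\chi:G\to\mathbb R$ with $\chi(\Gamma)\subset\mathbb Z$. We use the following result.

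**Theorem 2 (Green and Tao [6, Theorem 8.6 and erratum, case of equal sides]).** *Let $g_p:\mathbb Z^d\to G$ be polynomial maps of bounded degree, and let $L_p\to\infty$. Suppose that the points $g_p(h)\Gamma$, $h\in\{1,\dots,L_p\}^d$, do not equidistribute in $G/\Gamma$. Then there is a horizontal character $\chi\neq0$ such that, along a subsequence,*
$$\chi(g_p(h))=\sum_j(a_{p,j}+\beta_{p,j})\binom hj,\qquad a_{p,j}\in\mathbb Z,\quad\beta_{p,j}=O(L_p^{-|j|}),$$
*where $j$ ranges over multi-indices of bounded length.*

This is the sequential form of their quantitative statement. The character can be fixed because only finitely many have bounded norm. For their filtration, take the lower central series with each term repeated sufficiently often. The next proof follows their factorization argument.

**Lemma 10.** *Let $g_p:\mathbb Z^d\to G$ be polynomial of bounded degree. Let $\omega_p:B\times G\to\mathbb R^k$ be right $\Gamma$-invariant, and simple on $B\times K$ for every compact $K\subset G$. Then $\theta_p(x)=\omega_p(x,g_p(Nx))$ is tame on every coset $\Lambda$.*

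Use induction on $\dim G$. Fix a subsequence, and let $q$ be the modulus of $\Lambda$. There are two cases.

*The points $(x,g_p(Nx)\Gamma)$, $x\in X_p^\Lambda$, equidistribute in $B\times G/\Gamma$.* This includes the case $\dim G=0$. Mal'cev coordinates give a polynomial map $\psi$ from $[0,1)^{\dim G}$ onto a fundamental domain, which carries Lebesgue measure to Haar measure. Let $\xi_p(x)$ be the coordinates of $g_p(Nx)\Gamma$. The coordinate map is continuous almost everywhere, so $(x,\xi_p(x))$ equidistributes. Take $\Psi_p(x,\xi)=\omega_p(x,\psi(\xi))$.

*They do not equidistribute.* Then for some cube $B'\subset B$, the points $g_p(Nx)\Gamma$ with $x\in X_p^\Lambda\cap B'$ do not equidistribute. Up to a negligible part, these $x$ are given by $Nx=n_p+qh$ with $h\in\{1,\dots,L_p\}^d$, where $n_p=O(N)$ and $L_p\asymp N$. By Theorem 2, along a subsequence,
$$\chi(g_p(n))=\alpha_p(n/N)+v_p(n).$$
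Here $\alpha_p$ is a polynomial of bounded degree with bounded coefficients. The polynomial $v_p$ is an integer combination of the $\binom{(n-n_p)/q}{j}$ with $|j|\le\Delta$, for a fixed $\Delta$.

Choose $\gamma\in\Gamma$ with $r=\chi(\gamma)\ge1$. Split $\Lambda$ into cosets $\Lambda'$ of modulus $qr\Delta!$. On each of them, $v_p$ is constant modulo $r$. Fix $\Lambda'$ and move this bounded residue into $\alpha_p$, so that $v_p\in r\mathbb Z$ on $\Lambda'$. With $\gamma^t=\exp(t\log\gamma)$, put
$$g'_p(n)=\gamma^{-\alpha_p(n/N)/r}\,g_p(n)\,\gamma^{-v_p(n)/r},\qquad\omega'_p(x,g')=\omega_p\big(x,\gamma^{\alpha_p(x)/r}g'\big).$$

The map $g'_p$ is polynomial of bounded degree with values in $G'=\ker\chi$. This group is connected and simply connected, of smaller dimension. The subgroup $\Gamma\cap G'$ is cocompact in it because $\chi(\Gamma)$ is discrete. The maps $\omega'_p$ are right $(\Gamma\cap G')$-invariant, and they are simple on compact sets because $\alpha_p$ is uniformly bounded on $B$. Finally, $\gamma^{v_p(n)/r}\in\Gamma$ on $\Lambda'$, so $\theta_p(x)=\omega'_p(x,g'_p(Nx))$ there. Apply the induction hypothesis to each $\Lambda'$ in turn. QED.

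Bergelson and Leibman [1] showed that bounded expressions built from polynomials and integer parts can be read from orbits on nilmanifolds. We need a single nilmanifold for all values of the coefficients, so a direct construction is included.

**Lemma 11.** *For $j=1,\dots,k$, let $P_{p,j}$ be real polynomials of degree at most two in $d+j-1$ variables. For $x\in X_p$, define successively*
$$\nu_j=\lfloor P_{p,j}(Nx,\nu_1,\dots,\nu_{j-1})\rfloor,$$
*and let $\theta_p(x)$ be the vector of the corresponding fractional parts. Then $\theta_p$ is tame.*

Give weight $1$ to the coordinates of $y_0\in\mathbb R^d$, and weight $3^j$ to $y_j\in\mathbb R$. Let $G$ be the group of maps
$$(y_0,\dots,y_k)\mapsto\big(y_0+c,\ y_1+T_1(y_0),\ \dots,\ y_k+T_k(y_0,\dots,y_{k-1})\big),$$
where $T_j$ is a polynomial of weighted degree less than $3^j$. For $g\in G$ and a nonzero polynomial $f$, the difference $f\circ g-f$ has smaller weighted degree than $f$. Hence $G$ acts faithfully by unitriangular matrices on the polynomials of weighted degree at most $3^k$. It is thus a unipotent algebraic group over $\mathbb Q$, and its coefficients and exponential coordinates are polynomial functions of each other. By Mal'cev's theorem [4, Chapter 5], the maps with integer coefficients form a discrete cocompact subgroup $\Gamma$.

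By triangularity, $g(\mathbb Z^{d+k})$ has exactly one point $\omega(g)$ in $(-1,0]^{d+k}$. Since $\Gamma$ preserves $\mathbb Z^{d+k}$, the map $\omega$ is right $\Gamma$-invariant. For $g$ in a compact set, only finitely many integer points can be mapped into this box. So $\omega$ is simple on compact sets.

Let $g_p(n)\in G$ have $c=-n$ and $T_j=-P_{p,j}$. This is allowed because $2\cdot3^{j-1}<3^j$. Then $g_p$ is polynomial in $n$ of bounded degree, and $\omega(g_p(Nx))=(0,-\theta_p(x))$. Apply Lemma 10. QED.

**Lemma 12.** *For an $\{\mathrm{fma}\}$-network, every $\rho_i$ is lower regular.*

Take $B=S$. Suppose an arithmetic node has exact result $z\ne0$. Define $e$ by $N\le2^{-e}|z|<2N$, and put $\theta=\{2^{-e-1}z\}$. Then
$$\mathrm{fl}(z)=2^e\big(2\lfloor2^{-e-1}z\rfloor+b\big), \tag{4.2}$$
where $b=0$ if $\theta\le1/4$, $b=1$ if $1/4<\theta<3/4$, and $b=2$ if $\theta\ge3/4$. The *trace* of an input records, at each arithmetic node, either the pair $(e,b)$ or the fact that $z=0$. At each maximum it records the operand chosen, the first in case of a tie.

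For each $p$, prescribe a trace for the first $j$ nodes. Evaluate these nodes formally on all of $X_p$, using (4.2) and the prescribed data. Each formal value is affine in $Nx$ and in the integer parts introduced so far, so each $z$ has degree at most two in them. By Lemma 11, the vector $\theta_p$ of fractional parts is tame.

Replace each integer part by its argument minus its fractional part. All the formal values, and the exact result at the next arithmetic node, become polynomials of bounded degree in $(x,\theta_p)$. The inputs that really have the prescribed trace are defined by boundedly many polynomial equations and inequalities of bounded degree in $(x,\theta_p)$. On these inputs, the formal values are the true ones.

We claim that, for every $j$ and $\delta>0$, every subsequence has a further subsequence along which boundedly many traces of the first $j$ nodes account for all but a proportion $\delta$ of $X_p$. This follows by induction on $j$. A maximum at most doubles the number of traces. At an arithmetic node, start from the traces given by the induction hypothesis for $\delta/2$, say $L$ of them. For each, apply Lemma 7 ii) to the exact result $z$, with exceptional proportion $\delta/(2L)$. This leaves boundedly many values of $e$, and $b$ has only three values.

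Apply the claim to the whole network, passing to a subsequence on which the number of retained traces is constant. For each retained trace, the inputs with that trace and with label $i$ have indicator $f_p(x,\theta_p(x))$, where $f_p$ is simple. Apply Lemma 7 i) and sum over the traces. This gives a lower regular function $\rho_{i,\delta}\le\rho_i$ with $\int_S(\rho_i-\rho_{i,\delta})\le\delta$. Hence $\rho_i=\sup_{r\in\mathbb N}\rho_{i,1/r}$ almost everywhere. QED.

Lemmas 6, 9 and 12 prove part ii) of Theorem 1.

## 5 Discussion

The universal network uses two resources. One is a scale strictly between $1$ and $\varepsilon$, at which it reads the digits of a weight. The other is a non-polynomial operation, with which it reads a table. The square root supplies both. Division alone supplies no intermediate scale near a typical point, by (4.1), and fma alone supplies only polynomial expressions. A related contrast between polynomial and non-polynomial arguments of the sine appears in [14].

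The theorem is a worst-case statement. If the exact scores have a strict maximum at $x$ and no exact division by zero occurs, then $M_p(x)$ converges to the exact label. Unstable limits therefore come from ties or singular divisions. The unbounded exponent range is only a convenience: the nonzero values of a fixed network have exponents $O(p)$, so any range growing faster than $p$ gives the same limit classes. Lemma 12 also covers dot products computed with a single rounding, since it uses only that each arithmetic node is quadratic.

Three questions are not settled here. Part i) needs a real weight, by a cardinality count, and the limit classes obtainable with rational weights are not determined. Part ii) gives a necessary condition on the limit classes but does not list those that occur. Transcendental activations, such as the sigmoid, are not covered by part ii).

## 6 Conclusions

This work examined whether the stability provided by finite precision persists as the precision grows. The limit classes of networks are exactly the tuples of disjoint $F_\sigma$ sets (Lemmas 1 and 5). One network with one free weight realizes all of them once the square root, or division together with fused multiply-add, is available. It can thus separate the rationals from almost all irrationals (Corollary 1). For every other choice of these operations, stability persists up to null sets (Lemmas 6, 9 and 12), and Example 1 shows that the exception for null sets is necessary.
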